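# Scheduling Within a Logarithmic Factor of Optimal for Switches and Bandwidth-Sharing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study preemptive scheduling of jobs of unknown size when several job classes share resources under linear capacity constraints, as in a bandwidth-sharing network or an input-queued switch. On one server, the Gittins policy is optimal and *monotonic SERPT* (M-SERPT) is within a constant factor of it. With several resources, priority rules can be unstable, while fair sharing can be exponentially worse than optimal.

We introduce *multilevel replay* (MLR). At every load $\rho<1$, its mean response time is within a factor $O(1+\log\frac1{1-\rho})$ of the best policy that does not know job sizes. We assume Poisson arrivals, freely divisible service, and known arrival rates and size distributions. Each class may have its own distribution, of which we require only a finite mean. The hidden constant depends only on the constraint matrix, and for a switch it is polynomial in the number of ports.

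The proof gives an explicit formula for the optimal mean response time, accurate up to the same factor. For Pareto sizes we determine the exact heavy-traffic exponent. In a fully saturated switch it is set by a minimum spanning tree of the tail indices.

## 1 Introduction

Serving short jobs first can greatly reduce mean response time, even when the scheduler must guess which jobs are short. Scully, Harchol-Balter, and Scheller-Wolf [14] showed that in the M/G/1 a crude guess suffices. Their M-SERPT policy ranks a job by the largest expected remaining size it has had so far. It is a 5-approximation for every size distribution and every load.

In many systems, however, a job needs several resources at once. A flow occupies every link on its route, and a transfer through a switch occupies an input and an output. Both standard approaches to such systems have serious defects.

- *Priority rules* serve the jobs that look shortest and fit the others around them.
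  - They waste capacity, and can be unstable at loads the network could carry [17].
- *Fair sharing rules*, such as balanced fairness [4], ignore job sizes.
  - On one link they reduce to processor sharing. Its mean response time grows as $1/(1-\rho)$, even when the optimum grows as $\log(1/(1-\rho))$ [14, Appendix A].

This raises the following question:

> How small can mean response time be when jobs share several resources, and can one policy come close for all size distributions and all loads?

### 1.1 Challenges

In the M/G/1, a policy can be compared with Gittins. In a network no optimal policy is known, and the natural substitute, which optimizes each link separately, can be exponentially too optimistic.

For example, take two unit-capacity links, each at load $\rho$. Class 0 uses both, class 1 uses only the first, and class 2 uses only the second. Let sizes be Pareto, with tail index $3/2$ for class 0 and $3$ for the others. Theorem 6.1 implies the following as $\rho\to1$.

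- Either link alone can achieve mean response time polylogarithmic in $1/(1-\rho)$.
- In the network, the optimum has order $(1-\rho)^{-1/2}$.
- If the tail index of class 2 is changed to $3/2$, the optimum becomes polylogarithmic again.

In the last case class 1 benefits from a change to a class with which it shares no link. Both the lower bound and the policy must capture such effects.

### 1.2 A New Scheduling Policy: MLR

MLR cuts each job's lifetime into *bands* according to its M-SERPT rank. Each band behaves like a simple reference queue, but runs on its own clock. When a band of small jobs needs extra capacity, MLR slows the clocks of some bands of large jobs and speeds up others, so that their effects cancel on the congested links.

### 1.3 Contributions

All results are for the model of Section 2.

- We define the *effective slack* of a class at a given rank, and from it an explicit quantity $\Psi$ (Section 2).
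- We define MLR (Section 4).
- We prove that every policy that does not know sizes holds $\Omega(\Psi)$ jobs on average, while MLR holds $O(L\Psi)$, where $L=1+\log\frac1{1-\rho}$. Against schedules that know all sizes and future arrivals, MLR is an $O(L^2)$-approximation. The constants depend only on the constraint matrix (Section 5).
- For fixed Pareto distributions we find the heavy-traffic exponent. When it is positive, MLR is optimal up to an instance-dependent constant (Section 6).
- We show that neither bound on the optimum in terms of $\Psi$ can be improved (Section 7).

We do not obtain a constant approximation ratio for general distributions.

### 1.4 Related Work

Our starting point is [14], from which we take M-SERPT ranks and their link to tail loads. The closest multi-resource result is by Xie, Scully, Righter, and Grosof [19]. They use known job sizes to achieve heavy-traffic optimality in a generalized switch, by comparison with one pooled SRPT server. Their guarantee is sharper in its regime. Ours covers unknown sizes and all loads, including instances in which no pooled server is a good benchmark.

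Stolyar [16] proves heavy-traffic workload optimality of MaxWeight under resource pooling. Harrison et al. [8] propose a heavy-traffic benchmark for resource-sharing networks, and Budhiraja and Johnson [5] give policies approaching it. These diffusion results fix the size distributions. Aalto and Ayesta [1] improve a given bandwidth allocation by using SRPT within each route.

We also borrow several techniques:

- Linear combinations of workloads that are unchanged by cheap controls go back to Harrison and Van Mieghem [7].
- Counting jobs by integrating work over ranks is the method of Scully, Grosof, and Harchol-Balter [13].
- Shah, Walton, and Zhong [15] schedule switches by emulating a product-form network.
- Two-speed queues and logarithmic safety stocks appear in [2, 3, 11].

## 2 System Model and Preliminaries

There are $d$ classes and $m$ resources, which we call links. Class $k$ jobs arrive as a Poisson process of rate $\lambda_k>0$. Their sizes are i.i.d. copies of $X_k>0$, with finite mean. All arrival processes and sizes are independent. Let $\rho_k=\lambda_k\mathbf E[X_k]$ and $\varrho=(\rho_1,\dots,\rho_d)$.

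At each moment the scheduler gives every job a nonnegative service rate. The only constraint is that the vector $g$ of class totals satisfies
$$Ag\le b,$$
where $b>0$ and $A\ge0$ has no zero column. In a bandwidth-sharing network, $A$ is the link-route incidence matrix. In a switch that time-shares matchings, it is the incidence matrix of a bipartite graph. Define
$$\rho=\max_l\frac{(A\varrho)_l}{b_l}<1,\qquad \varepsilon=1-\rho,\qquad L=1+\log\frac1\varepsilon .$$

The system starts empty. Let $N(t)$ be the number of jobs present. For a policy $\pi$ set
$$\bar N_\pi=\limsup_{T\to\infty}\frac1T\int_0^T\mathbf E[N(t)]\,dt .$$
Following Little's law, mean response time is $\bar N_\pi/\sum_k\lambda_k$.

A job's *age* is the service it has received. A *blind* policy knows the model, may randomize, and observes only arrivals, classes, ages, and completions. Given its observations, the sizes of the jobs present are independent, and a class $k$ job of age $a$ has size distributed as $(X_k\mid X_k>a)$.

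Let $M=[A\ \ \mathrm{Id}]$. It has a column $M_e$ for every class and every link $e$. Let $\kappa\ge1$ be the largest absolute entry of $B^{-1}M$ over all invertible $m\times m$ submatrices $B$ of $M$. This is the *circuit imbalance* [6]. It equals 1 when $A$ is totally unimodular, as it is for a switch.

We write $C$ for absolute constants, which may change from line to line. The symbol $\lesssim$ hides a factor bounded by a fixed polynomial in $d$ and $\kappa$.

Nonzero entries of $A$ are at least $1/\kappa$, as one sees by replacing column $l$ of the identity with $A_k$. Put $f_k=\varepsilon\rho_k/\kappa$. The *slack* $\sigma_l=b_l-(A\varrho)_l$ of link $l$ then satisfies
$$\sigma_l\ \ge\ \varepsilon b_l\ \ge\ f_k/\rho\ \ge\ f_k\qquad\text{whenever }A_{lk}>0. \tag{1}$$

### 2.1 M-SERPT Ranks

Let $\mu_k(a)=\mathbf E[X_k-a\mid X_k>a]$, defined when $\mathbf P(X_k>a)>0$. The M-SERPT rank is the running maximum of $\mu_k$.

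**Definition 2.1.** For a rank $r>0$, let
$$z_k(r)=\inf\{a\ge0:\mu_k(a)>r\},$$
$$\sigma_k(r)=\lambda_k\mathbf E[(X_k-z_k(r))^+],\qquad \tau_k(r)=\tfrac12\lambda_k\mathbf E[\min\{X_k,z_k(r)\}^2],$$
with $\inf\emptyset=\infty$. For a link $l$, let $\sigma_l(r)=\sigma_l$.

Thus $\sigma_k(r)$ is the load of class $k$ above rank $r$.

**Lemma 2.2.**

(a) $\lambda_k\mathbf P(X_k>z_k(r))\le\sigma_k(r)/r$, and $\sigma_k(r)\to0$ as $r\to\infty$.

(b) Let $a<a'\le z_k(r)$ and $J=(\min\{X_k,a'\}-a\mid X_k>a)$. Then $\mathbf E[J^{n+1}]\le(n+1)r\,\mathbf E[J^n]$ for all integers $n\ge0$. Hence $\tau_k(r)\le r\rho_k$, and for $|\psi|\le1/(2r)$,
$$\mathbf E[e^{\psi J}-1-\psi J]\le\psi^2\,\mathbf E[J^2]\le2\psi^2r\,\mathbf E[J]. \tag{2}$$

*Proof.* (a) If $z_k(r)$ is finite, right-continuity gives $\mu_k(z_k(r))\ge r$, which is the inequality. If $z_k(r)$ increased to a limit $z$ with $\mathbf P(X_k>z)>0$, we would have $r\le\mathbf E[X_k]/\mathbf P(X_k>z)$ for every $r$. So $\sigma_k(r)\to0$.

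(b) Since $\mu_k\le r$ before age $z_k(r)$, we have $\mathbf E[(J-t)^+]\le r\,\mathbf P(J>t)$ for $t\ge0$. Taking $t=0$ gives the case $n=0$. For $n\ge1$, multiply by $(n+1)nt^{n-1}$ and integrate. Summing the exponential series gives (2). ∎

### 2.2 Effective Slack

**Definition 2.3.** The *effective slack* of class $k$ at rank $r$ is
$$s_k(r)=\max\bigl\{s:\ A_k\in\operatorname{span}\{M_e:\sigma_e(r)\ge s\}\bigr\}.$$
Let
$$x_k(r)=\frac{\tau_k(r)}{r\,s_k(r)},\qquad \Phi=\sum_{k}\int_0^\infty x_k(r)\,\frac{dr}r,\qquad \Psi=\Phi+\log\frac1\varepsilon .$$

The function $s_k$ is nonincreasing. By (1), $s_k(r)\ge\max\{\sigma_k(r),f_k\}$.

## 3 Key Ideas

### 3.1 Storing Fluctuations in Large Jobs

Suppose the small jobs of class $k$ temporarily need extra rate $y$. If $A_k=\sum_e\gamma_eM_e$, we can supply it by lowering the rate of each class $j$ by $\gamma_jy$ and taking $\gamma_ly$ from the slack of each link $l$.

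The coefficients can be negative. In Section 1.1 we have $A_1=A_0-A_2$. To speed up class 1 we slow down class 0, and we also speed up class 2 so that the second link is not wasted.

Delaying one unit of work above rank $r$ costs only about $1/r$ jobs, by Lemma 2.2(a). But the rate of such work can be changed by only about $\sigma_e(r)$. So $s_k(r)$ is the largest cheap change available to the rate of class $k$. A queue with variance of order $\tau$ and controllable drift $s$ holds about $\tau/s$ work. This suggests that each dyadic rank $r$ costs $x_k(r)$ jobs.

### 3.2 Outline of the Lower Bound

The columns with $\sigma_e(r)>s_k(r)$ do not span $A_k$. Some signed combination of the link workloads is therefore unaffected by them, yet feels the randomness of class $k$. No policy can push on this combination at an average rate much above $s_k(r)$, so it must be large.

### 3.3 Outline of the Upper Bound

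Changing a queue's service rate in response to other queues usually destroys its tractability. Changing its clock does not, because the queue visits the same states in the same order. The only new cost is that jobs wait between bands whose clocks disagree.

A clock can be sped up only if it is already behind. So the lag must cover all but a polynomially small fraction, in $\varepsilon$, of the fluctuations. Their tails are exponential, which explains the factor $L$.

## 4 Multilevel Replay

If $\rho<1/(2d)$, MLR simply time-shares. With $n$ jobs present, each class $k$ job gets rate $n^{-1}\min_l b_l/A_{lk}$. This is an M/G/1 processor-sharing queue of load at most $d\rho$, so
$$\bar N_{\rm MLR}\le2d\rho\le2d\Psi .$$
The rest of this section defines MLR for $\rho\ge1/(2d)$. Set
$$\eta=\frac1{128\,d\kappa},\qquad p=\log\frac{16\kappa}{\eta\varepsilon}\lesssim L .$$

### 4.1 Bands and Groups

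Let $\langle x\rangle_k$ be the largest number of the form $\rho_k2^{-n}$, $n=0,1,\dots$, that is at most $\max\{x,f_k\}$. It takes at most $\log_2(\kappa/\varepsilon)+2$ values.

We choose powers of two $r_0<r_1<\dots<r_I$, called *cuts*.

- The first satisfies $r_0<\min_k\mathbf E[X_k]$, so $z_k(r_0)=0$.
- The last satisfies $\sigma_k(r_I)\le f_k/8$ for all $k$.
- In between, we include both $r/2$ and $r$ whenever some $\langle\sigma_k\rangle_k$ or $\langle s_k\rangle_k$ differs at these two consecutive powers of two.

Then $I\lesssim L$. If one of the rounded functions differs at $r_{i-1}$ and $r_i$, then $r_i=2r_{i-1}$.

**Definition 4.1.** For $1\le i\le I$, *band* $(k,i)$ consists of the ages in $[z_k(r_{i-1}),z_k(r_i))$. Band $(k,I+1)$ consists of all later ages. A band has load $\ell_{k,i}$ and entry rate $\lambda_{k,i}=\lambda_k\mathbf P(X_k>z_k(r_{i-1}))$. It is *void* if its load is zero.

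**Definition 4.2.** The *groups* $(k,1),\dots,(k,H_k)$ are the successive maximal intervals of indices $i\in\{1,\dots,I\}$ on which $\langle s_k(r_i)\rangle_k$ is constant. Group $(k,h)$ has *slack* $S_{k,h}$ equal to this constant, last index $i_{k,h}$, and *rank* $R_{k,h}=r_{i_{k,h}}$.

Note that $S_{k,h+1}\le S_{k,h}/2$.

Fix a group and drop its subscripts. The columns with $\sigma_e(R)\ge S$ span $A_k$. By (1), they still do after we discard every class $j$ with $f_j\ge S$. Choose a basis of their span from the remaining columns, and extend it to a basis of $\mathbb R^m$ using columns of $M$. This gives
$$A_k=\sum_e\gamma_e^{k,h}M_e,\qquad|\gamma^{k,h}_e|\le\kappa,\qquad \gamma^{k,h}_e\neq0\implies\sigma_e(R)\ge S. \tag{3}$$

The group *recruits* class $j$ if $\gamma^{k,h}_j\ne0$. In that case $f_j<S\le\sigma_j(R)$. In particular, last groups recruit no class.

The *window* of a recruited class $j$ consists of its bands from index $i_{k,h}+1$ through the first index $i$ with $\sigma_j(r_i)\le\sigma_j(R)/2$. This index is at most $I$. The window's total load $\ell^{k,h}_j$ is at least $\sigma_j(R)/2$.

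### 4.2 The Reference Network

For each class, the *reference network* is a tandem of queues, one for each nonvoid band, fed by the actual arrivals. Each queue is preemptive last-come, first-served. A job moves on when its age leaves the band.

For $i$ in group $(k,h)$, let
$$\delta_{k,i}=\eta\min\{1,S_{k,h}/\ell_{k,i}\},\qquad n_{k,i}=\lceil2p/\delta_{k,i}\rceil ,$$
with $\delta_{k,i}=\eta$ for void bands. Let $N_{k,i}(u)$ be the queue length at reference time $u$. The queue works at speed $\ell_{k,i}+\xi_{k,i}(u)$, where
$$\xi_{k,i}(u)=\begin{cases}+\delta_{k,i}\ell_{k,i}&\text{if }N_{k,i}(u)>n_{k,i},\\-\delta_{k,i}\ell_{k,i}&\text{otherwise.}\end{cases}$$
Queue $(k,I+1)$ works at the constant speed $2\ell_{k,I+1}$.

These are symmetric queues, so we can use the following facts [9, Section 3.3]. Consider a symmetric queue with Poisson input of load $\ell$, arbitrary service distributions, and speed $\phi(n)$ when it holds $n$ jobs.

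- Its stationary length distribution is proportional to $\prod_{n'\le n}\ell/\phi(n')$, provided this is summable.
- Its stationary departures of each job type form a Poisson process.

We take the types to be "finishes in this band" and "continues". By induction along the tandem, each queue of the stationary reference network has Poisson input of rate $\lambda_{k,i}$ with i.i.d. requirements.

MLR starts the reference network in stationarity by simulating dummy jobs. It reserves capacity for them and treats their sizes as hidden, exactly as for real jobs.

### 4.3 Clocks

Each band has a clock $\theta_{k,i}(t)$, and $\theta_{k,0}(t)=t$. At real time $t$, band $(k,i)$ is in the state that its reference queue has at time $\theta_{k,i}(t)$. A job that enters the reference queue at time $u$ waits in a *buffer* until this clock reaches $u$.

The cumulative extra capacity reserved by groups $(k,1),\dots,(k,h)$ is
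$$\Xi_{k,h}(t)=\sum_{i\le i_{k,h}}\int_0^{\theta_{k,i}(t)}\xi_{k,i}(u)\,du .$$
For $h<H_k$, let $O_{k,h}$ start at 0 and follow $\Xi_{k,h}$ as closely as it can at speed at most $c_{k,h}=\eta S_{k,h+1}$. Whenever the two differ, it moves toward $\Xi_{k,h}$ at full speed. Let $O_{k,H_k}=0$. Define
$$V_{k,h}=\Xi_{k,h}-O_{k,h},\qquad V_{k,0}=0,\qquad Z_{k,h}=V_{k,h}-V_{k,h-1}.$$
Then $\sum_hZ_{k,h}=\Xi_{k,H_k}$. Group $(k,h)$ supplies the share $Z_{k,h}$ by means of (3).

**Definition 4.3.** Let $\omega_j^{k,h}=\eta f_j^2/S_{k,h}$. Under *multilevel replay*, a nonvoid band $(j,i)$ with $i\le I$ has speed limit
$$v_{j,i}(t)=1+\sum_{i>i_{k,h}}\frac{\omega_j^{k,h}}{\sigma_j(R_{k,h})}-\sum_{i\in\text{window}}\frac{\gamma_j^{k,h}}{\ell_j^{k,h}}Z'_{k,h}(t), \tag{4}$$
where both sums run over the groups $(k,h)$ that recruit $j$. Its clock runs as fast as allowed without overtaking the previous clock:
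$$\theta_{j,i}(t)=\min_{0\le u\le t}\Bigl\{\theta_{j,i-1}(u)+\int_u^tv_{j,i}\Bigr\}. \tag{5}$$
Void bands and band $I+1$ use $\theta_{j,i}=\theta_{j,i-1}$.

Clocks with index $i$ depend only on clocks with smaller indices, so the definition is not circular. All clocks are piecewise linear. Since $\theta_{j,i}\le\theta_{j,i-1}$, each job has finished its earlier bands by the time it is needed. Each band's speed depends only on its observed length, so MLR is blind.

**Lemma 4.4.** All clock speeds lie in $[1/2,2]$, $|Z'_{k,h}|\le8\eta S_{k,h}$, and MLR satisfies $Ag\le b$.

*Proof.* We prove the first two claims together, by induction on the band index.

Consider a group of slack $S$ whose first index is $i$. Its other bands have total load at most $\sigma_k(r_i)\le\min\{s_k(r_i),\rho_k\}<2S$. So the amplitudes $|\xi|$ in the group sum to at most $3\eta S$. Clock speeds are at most 2, and the two $O$ terms in $Z_{k,h}$ each have speed at most $\eta S$. This gives $|Z'_{k,h}|\le8\eta S$.

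Now fix $(j,i)$ and put $\sigma=\sigma_j(r_{i-1})$. If the window of $(k,h)$ contains $i$, then
$$S_{k,h}\le\sigma_j(R_{k,h})<2\sigma,\qquad\ell_j^{k,h}\ge\sigma/2 .$$
For each $k$, these slacks sum to at most $4\sigma$. So the second sum in (4) is at most $64d\kappa\eta=1/2$ in absolute value.

Every group recruiting $j$ has $S_{k,h}>f_j$. Hence $\sum\omega_j^{k,h}\le2d\eta f_j\le f_j/64$, and the first sum in (4) is at most $1/64$. Thus $v_{j,i}\in[1/2,2]$, and (5) gives $\theta'_{j,i}\in[1/2,v_{j,i}]$.

For feasibility, a band with $i\le I$ uses rate at most $(\ell+\xi)\theta'\le\ell v+\xi\theta'$. Band $I+1$ uses at most $f_j/2$. Summing over bands,
$$g_j\le\rho_j+\tfrac34f_j+\sum_hZ'_{j,h}-\sum_{k,h}\gamma_j^{k,h}Z'_{k,h}.$$
Multiply by $A$ and apply (3):
$$(Ag)_l\le(A\varrho)_l+\tfrac34\varepsilon b_l+\sum_{k,h}\gamma_l^{k,h}Z'_{k,h}.$$
Only groups with $S_{k,h}\le\sigma_l$ contribute to the last sum, so it is at most $16d\kappa\eta\sigma_l=\sigma_l/8$. Since $\varepsilon b_l\le\sigma_l$, we get $(Ag)_l\le b_l$. ∎

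## 5 Upper Bound on MLR's Approximation Ratio

**Theorem 5.1.** For every instance of the model of Section 2:

(a) $\bar N_{\rm MLR}\lesssim L\Psi$.

(b) Every blind policy $\pi$ has $\Psi\lesssim\bar N_\pi$.

(c) Every schedule $\pi$, even one that knows all sizes and future arrivals, has $\Psi\lesssim L\bar N_\pi$.

**Corollary 5.2.** MLR's mean response time is at most $\operatorname{poly}(d,\kappa)\,L$ times that of any blind policy, and at most $\operatorname{poly}(d,\kappa)\,L^2$ times that of any schedule.

### 5.1 Response Time Bound for Arbitrary Policies

Fix $\pi$ with $\bar N_\pi<\infty$, and choose $T_n\to\infty$ along which $\mathbf E[N(T_n)]$ is bounded. For every $K$, the expected unfinished work at $T_n$ is at most
$$K\,\mathbf E[N(T_n)]+T_n\sum_j\lambda_j\mathbf E[(X_j-K)^+].$$
It is therefore $o(T_n)$. Consequently the expected idle capacity of link $l$, averaged over $[0,T_n]$, tends to $\sigma_l$.

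Choose ages $a_j^*$ with $\lambda_j\mathbf E[(X_j-a_j^*)^+]=f_j$. In this subsection, *$r$-work* is the service a class $j$ job needs before age $\min\{z_j(r),a_j^*\}$. Let $\hat\tau_j(r)$ and $\hat\sigma_j(r)$ be the quantities of Definition 2.1 for this age, so $\hat\sigma_j(r)=\max\{\sigma_j(r),f_j\}$. For links let $\hat\sigma_l=\sigma_l$.

Let $W_j(t)$ be the remaining $r$-work of class $j$, and define
$$\bar w(r)=\liminf_n\frac1{T_n}\int_0^{T_n}\sum_j\mathbf E[W_j(t)]\,dt .$$

**Lemma 5.3.** If $\hat\tau_k(r)\ge16\kappa(d+1)\,r\,s_k(r)$, then
$$\frac{\hat\tau_k(r)}{s_k(r)}\le32\kappa^2(d+1)\,\bar w(r).$$

*Proof.* Let $s=s_k(r)$. The columns with $\sigma_e(r)>s$ do not span $A_k$. By (1), adding the classes with $f_j>s$ does not enlarge their span. So the columns with $\hat\sigma_e>s$ do not span $A_k$ either.

Take a basis of their span from among them, add $A_k$, and extend to an invertible submatrix $B$ of $M$. Let $y$ be the row of $B^{-1}$ belonging to $A_k$. Then $yA_k=1$ and $|yM_e|\le\kappa$ for all $e$. Moreover, $yM_e\ne0$ for at most $d+1$ columns, each of which has $\hat\sigma_e\le s$.

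Let $\Pi_j(t)$ be the class $j$ $r$-work that arrives by time $t$, minus its mean. Let $u_j$ be the rate spent on the other work of class $j$, and let $u_l$ be the idle capacity of link $l$. Since $A(\varrho-g)=(u_l-\sigma_l)_l$,
$$\sum_j(yA_j)W_j(t)=\sum_j(yA_j)\Pi_j(t)+\sum_e(yM_e)\int_0^t(u_e-\hat\sigma_e).$$
Each $u_e$ is nonnegative, with limiting average at most $\hat\sigma_e$.

Take increments over an interval of length $t_0$. The $\Pi_j$ are independent and centered, so by Jensen's inequality the increment of the first sum on the right has mean absolute value at least $\mathbf E|\Pi_k(t_0)|$. Averaging over the interval's position gives
$$\mathbf E|\Pi_k(t_0)|\le2\kappa\,\bar w(r)+2\kappa(d+1)s\,t_0 . \tag{6}$$

The variable $\Pi_k(t_0)$ has variance $v=2\hat\tau_k(r)t_0$. By Lemma 2.2(b), its fourth moment is at most $3v^2+12r^2v$. Choose $t_0$ so that
$$\sqrt v=\frac{\hat\tau_k(r)}{4\kappa(d+1)s}\ge4r .$$
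Hölder's inequality gives $\mathbf E|\Pi_k(t_0)|\ge v^{3/2}(3v^2+12r^2v)^{-1/2}\ge\sqrt v/2$. The last term of (6) equals $\sqrt v/4$. Hence $\sqrt v\le8\kappa\bar w(r)$, which is the claim. ∎

*Proof of Theorem 5.1(b) and (c).*

**Step 1** (the logarithmic term). In an M/G/1 of load $\rho$, SRPT holds at least $\log(1/(1-\rho))$ jobs on average [18, Theorem 5.8]. SRPT also minimizes the number of jobs on every sample path [12]. Shrinking sizes slightly reduces the general case of this bound to bounded sizes with a density.

Restricted to a most loaded link $l$, any schedule is feasible for the M/G/1 with sizes $A_{lk}X_k/b_l$. So $\bar N_\pi\ge\log(1/\varepsilon)$.

**Step 2** (from work to jobs). If $a\le a'<z_j(r)$, then $r\ge\max\{\mu_j(a),\mu_j(a')\}$. So a job of age $a$ and size $X$ contributes at most
$$\int_{a<a'<\min\{X,a_j^*\}}\frac{da'}{\max\{\mu_j(a),\mu_j(a')\}}$$
to $\int_0^\infty W_j\,r^{-2}dr$. This is at most $(X-a)/\mu_j(a)$, which has conditional mean 1 under a blind policy. It is also at most $\int_0^{a_j^*}da'/\mu_j(a')=\log(\kappa/\varepsilon)$. By Fatou's lemma,
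$$\int_0^\infty\frac{\bar w(r)}{r^2}\,dr\le\begin{cases}\bar N_\pi&\text{if $\pi$ is blind,}\\ \bar N_\pi\log(\kappa/\varepsilon)&\text{always.}\end{cases} \tag{7}$$

**Step 3** (the effect of truncation). For any $a_0\ge0$,
$$\tfrac12\lambda_k\mathbf E\bigl[((\min\{X_k,z_k(r)\}-a_0)^+)^2\bigr]\le\lambda_k\int_{a_0<a<z_k(r)}\mu_k(a)\,\mathbf P(X_k>a)\,da . \tag{8}$$
Integrated against $r^{-2}dr$, the right side is at most $\lambda_k\mathbf E[(X_k-a_0)^+]$. Take $a_0=a_k^*$ and use $s_k\ge f_k$:
$$\int_0^\infty x_k(r)\frac{dr}r\le2\int_0^\infty\frac{\hat\tau_k(r)}{r^2s_k(r)}\,dr+2 . \tag{9}$$
Taking $a_0=0$ and using (1) gives $\Phi\le d\kappa\rho/\varepsilon$. Together with Step 1, this settles the case $\rho\le1/2$.

**Step 4** (ranks not covered by Lemma 5.3). Let $\tilde\sigma(r)=\sigma_k(r)+f_k\le2s_k(r)$, and let $\bar\sigma(r)=r^{-1}\int_0^r\tilde\sigma$. In (8), take $a_0=0$ and write $\mu_k(a)=\int_0^r\mathbf 1\{\mu_k(a)>r'\}\,dr'$. This gives
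$$\tau_k(r)\le\int_0^r(\sigma_k(r')-\sigma_k(r))\,dr'=r\,(\bar\sigma(r)-\tilde\sigma(r)).$$
Thus $x_k\le2(\bar\sigma/\tilde\sigma-1)$. For every $K>0$ it follows that
$$\min\{x_k,K\}\le2(K+1)\Bigl(1-\frac{\tilde\sigma}{\bar\sigma}\Bigr)=-2(K+1)\,\frac{r\bar\sigma'}{\bar\sigma}.$$
Therefore
$$\int_0^\infty\min\{x_k(r),K\}\frac{dr}r\le2(K+1)\log(1+\kappa/\varepsilon). \tag{10}$$

Take $K=16\kappa(d+1)$. Lemma 5.3, (9), and (10) give
$$\Phi\lesssim L+\int_0^\infty\bar w(r)\,r^{-2}dr .$$
For $\rho>1/2$, Step 1 gives $L\le3\bar N_\pi$. Now (7) proves both claims. ∎

### 5.2 Response Time Bound for MLR

We may assume $\rho\ge1/(2d)$, so that $L\lesssim\Psi$. For a process $Y$ and $q\ge1$, define the seminorm
$$\|Y\|_q=\Bigl(\limsup_{T\to\infty}\frac1T\int_0^T\mathbf E|Y(t)|^q\,dt\Bigr)^{1/q},\qquad\|Y\|=\|Y\|_p .$$
We use two properties repeatedly.

- For every clock $\theta$, $\|Y\circ\theta\|_q\le2\|Y\|_q$. This follows from a pathwise change of variables, since $\theta'\ge1/2$ and $\theta(t)\le t$. No independence between $Y$ and $\theta$ is needed.
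- If $\mathbf P(|Y(t)|>y)\le Ke^{-y/w}$ for all $t$ and $y\ge0$, where $K\ge1$, then $\|Y\|_q\le Cw(q+\log K)$.

For $c>0$, define the discounted maximum
$$Y^{[c]}(t)=\sup_{0\le u\le t}\{|Y(u)|-c(t-u)\}.$$
It satisfies $(Y_1+Y_2)^{[2c]}\le Y_1^{[c]}+Y_2^{[c]}$, and $(Y^{[c]})^{[c']}=Y^{[c']}$ for $c'\le c$.

The next three lemmas are proved in Appendix A.

**Lemma 5.4.** If $Y$ is $K$-Lipschitz, $\mathbf E|Y(0)|^{p+1}<\infty$, and $K/c\le e^{3p}$, then $\|Y^{[c]}\|\le C\|Y\|$.

**Lemma 5.5.** Let $\Pi$ be a centered compound Poisson process of rate $\lambda$ whose jumps $J$ satisfy (2). Let $\tau=\lambda\mathbf E[J^2]/2$. Then for $c>0$,
$$\mathbf P\Bigl(\sup_{u\ge0}\{|\Pi(u)|-cu\}>y\Bigr)\le2\exp\Bigl(-\frac y{2(r+\tau/c)}\Bigr).$$

**Lemma 5.6.** Consider a nonvoid reference queue $(k,i)$ with $i\le I$, and drop the subscripts. Then $\|N\|\le Cp/\delta$.

Let $D(u)$ be $(1-\delta)\ell$ times the queue's idle time in $[0,u]$. There is a process $F\ge0$ with $\mathbf P(F(u)>y)\le e^{-\delta y/(2r_i)}$ such that $D+F$ is $e^{-p}\ell$-Lipschitz.

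From here on, sums over groups include only those with $h<H_k$. For such a group, let $\varphi_{k,h}$ be the minimum of $f_k$ and the $f_j$ of its recruited classes. Dropping subscripts,
$$\varepsilon S/\kappa\le\varphi\le f_k<S. \tag{11}$$
Define
$$c'_{k,h}=\frac{\eta\varphi_{k,h}^2}{32\kappa S_{k,h}},\qquad Z^*_{k,h}=Z_{k,h}^{[8c'_{k,h}]},$$
$$w_{k,h}=R_{k,h}+\frac{\tau_k(R_{k,h})}{c_{k,h}},\qquad G_{k,h}(t)=\sum_{i\le i_{k,h}}\ell_{k,i}\,(t-\theta_{k,i}(t)).$$

The first main lemma bounds the clock lags in terms of the processes $Z^*$.

**Lemma 5.7.** For every class $j$ and group $(j,h')$,
$$\sum_{i\le I}\lambda_{j,i}(\theta_{j,i-1}-\theta_{j,i})\le4\kappa\sum_{k,h}\frac{Z^*_{k,h}}{R_{k,h}},\qquad G_{j,h'}\le4\kappa\sum_{R_{k,h}<R_{j,h'}}Z^*_{k,h}.$$

*Proof.* Unrolling (5) gives times $u_1\le\dots\le u_{i+1}=t$ such that
$$t-\theta_{j,i}(t)=\sum_{n\le i}\int_{u_n}^{u_{n+1}}(1-v_{j,n}),$$
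where the intervals of void bands are empty.

Consider a group that recruits $j$ and has $i_{k,h}<i$. Its window is an interval of indices. So for some $u'\le u''\le t$, its contribution to this sum is
$$\frac{\gamma_j^{k,h}}{\ell_j^{k,h}}\bigl(Z_{k,h}(u'')-Z_{k,h}(u')\bigr)-\frac{\omega_j^{k,h}}{\sigma_j(R_{k,h})}(t-u').$$
Since $\ell_j^{k,h}\ge\sigma_j(R_{k,h})/2$ and $\omega_j^{k,h}\ge32\kappa c'_{k,h}$, this is at most $4\kappa Z^*_{k,h}(t)/\sigma_j(R_{k,h})$. Hence
$$t-\theta_{j,i}(t)\le\sum_{\substack{(k,h)\text{ recruits }j\\ i_{k,h}<i}}\frac{4\kappa Z^*_{k,h}(t)}{\sigma_j(R_{k,h})}.$$

The second claim follows because the bands of class $j$ after index $i_{k,h}$ have total load $\sigma_j(R_{k,h})$.

For the first claim, sum by parts. The left side becomes a combination of the lags $t-\theta_{j,i}$ with nonnegative weights. The weights of the indices after $i_{k,h}$ total $\lambda_{j,i_{k,h}+1}$, which is at most $\sigma_j(R_{k,h})/R_{k,h}$ by Lemma 2.2(a). ∎

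The second main lemma goes in the other direction. It bounds $V$ in terms of the lags, with a coefficient that we can make as small as we like.

**Lemma 5.8.** Fix a group $(k,h)$ with $h<H_k$, and drop its subscripts. There are processes $\Gamma$ and $Y$ such that $|V|\le2\Gamma^{[c/2]}+2Y^{[c/2]}$ and the following hold.

(i) For $0<\tilde c\le c$ and $q\ge1$, $\ \|\Gamma^{[\tilde c]}\|_q\le Cw\,(q+\log(c/\tilde c))$.

(ii) $Y$ is $2\rho_k$-Lipschitz, $Y(0)$ has all moments, and for every $\zeta\in(0,1]$,
$$\|Y\|\le3\zeta\|G\|+Cp\sum_{i\le i_{k,h}}r_i\Bigl(\frac1\zeta+\frac1{\delta_{k,i}}\Bigr).$$

*Proof.* All sums are over the nonvoid bands $i\le i_{k,h}$ of class $k$.

**Step 1** (the decomposition). Let $W(t)$ be the remaining work before age $z_k(R)$ of the class $k$ jobs present, including dummies. Let $\Pi(t)$ be the amount of such work that arrives in $(0,t]$, minus its mean $t\sum_i\ell_i$.

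Reference queue $i$ provides $\ell_iu+\int_0^u\xi_i-D_i(u)$ service by time $u$. Conservation of work therefore gives
$$\Xi=W(0)+\Pi-(W-G)+\sum_iD_i\circ\theta_i .$$
For $K>0$, let $\Pi_K(t)=\inf_{u\ge0}\{\Pi(u)+K|t-u|\}$, which is $K$-Lipschitz. With $F_i$ from Lemma 5.6, set
$$\Gamma=\Pi_{\rho_k}-\Pi_{c/4},\qquad Y=(\Pi-\Pi_{\rho_k})-(W-G)-\sum_iF_i\circ\theta_i .$$
Then
$$\Xi-\Gamma-Y=W(0)+\Pi_{c/4}+\sum_i(D_i+F_i)\circ\theta_i . \tag{12}$$

Since $c>\eta f_k/2$, the choice of $p$ gives $2e^{-p}\rho_k\le c/4$. So (12) is $c/2$-Lipschitz. Also $|\Xi'|\le2\eta\rho_k$, so (12) shows that $Y$ is $2\rho_k$-Lipschitz.

Let $u$ be the last zero of $V$ up to time $t$. Since then, $O$ has moved toward $\Xi$ at speed $c$. Hence
$$|V(t)|\le|\Xi(t)-\Xi(u)|-c(t-u)\le2\Gamma^{[c/2]}(t)+2Y^{[c/2]}(t).$$
For the second inequality, note that (12) leaves a discount of $c(t-u)/2$. This discount can be applied in full to both $|\Gamma(u)|$ and $|Y(u)|$ only if it is doubled, so we argue as follows. We first obtain $|V|\le2(\Gamma+Y)^{[c/2]}\le2\Gamma^{[c/4]}+2Y^{[c/4]}$. We then replace $\Gamma$ and $Y$ by their own discounted maxima at rate $c/4$, which are unchanged by a further discounted maximum at rate $c/2$. This replacement preserves the Lipschitz constant and the initial absolute value. By Lemma 5.4 it multiplies $\|Y\|$ by at most an absolute constant, which is absorbed by rescaling $\zeta$. In (i) it replaces $\tilde c$ by $\min\{\tilde c,c/4\}$, which changes only $C$. It therefore suffices to prove (i) and (ii) for the original $\Gamma$ and $Y$.

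**Step 2** (bounding $\Gamma$). Fix $t$. Cut $[0,t]$ into blocks with right endpoints $t_n=t-nw/c$, and let
$$\Lambda_n=\sup_{u\ge0}\{|\Pi(u)-\Pi(t_n)|-c|u-t_n|/4\}.$$
Lemma 5.5, applied forward and backward from $t_n$, gives $\mathbf P(\Lambda_n>y)\le4e^{-y/(8w)}$.

On block $n$ we have $0\le\Gamma\le\Pi-\Pi_{c/4}\le2\Lambda_n+w$. So
$$\Gamma^{[\tilde c]}(t)\le w+\max_n\{2\Lambda_n-nw\tilde c/c\}.$$
A union bound gives $\mathbf P(\Gamma^{[\tilde c]}(t)>w+y)\le68(c/\tilde c)e^{-y/(16w)}$. This proves (i).

**Step 3** (bounding $Y$). Lemma 5.5 and $\tau_k(R)\le R\rho_k$ give $\|\Pi-\Pi_{\rho_k}\|\le CpR$. Lemma 5.6 gives $\|F_i\circ\theta_i\|\le Cpr_i/\delta_i$. These variables and $W(0)$ have exponential tails, so $Y(0)$ has all moments. It remains to bound $W-G$.

Let $\bar W(t)$ be the conditional mean of $W(t)$ given MLR's observations. Conditionally, $W$ is a sum of independent variables satisfying (2) with $r=R$. Taking $\psi=\pm\zeta/(2R)$ gives
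$$\mathbf P(|W-\bar W|>\zeta\bar W+y)\le2e^{-\zeta y/(2R)}.$$
Hence
$$\|W-\bar W\|\le\zeta\|\bar W\|+CpR/\zeta . \tag{13}$$

The number $Q_i$ of jobs in buffer $i$ is the number of arrivals to reference queue $i$ during $(\theta_i,\theta_{i-1}]$. These arrivals are Poisson. Apply Lemma 5.5 with unit jumps, $r=1$, and drift $\zeta\lambda_i$, starting from each reference time. This yields a process $F^\circ_i$ with $\|F^\circ_i\|\le Cp/\zeta$ and
$$|Q_i-\lambda_i(\theta_{i-1}-\theta_i)|\le\zeta\lambda_i(\theta_{i-1}-\theta_i)+F_i^\circ\circ\theta_i . \tag{14}$$

Each job in buffer $i$ contributes the same amount $\nu_i\le r_i$ to $\bar W$. Each job inside band $i$ contributes at most $r_i$. Since $\lambda_i\nu_i=\sum_{i'\ge i}\ell_{i'}$, summation by parts gives $G=\sum_i\nu_i\lambda_i(\theta_{i-1}-\theta_i)$. Therefore
$$|\bar W-G|\le\zeta G+\sum_ir_i\,(F^\circ_i+N_i)\circ\theta_i .$$
By (13), $\|W-G\|\le\zeta\|G\|+2\|\bar W-G\|+CpR/\zeta$. Together with $\|N_i\|\le Cp/\delta_i$, this proves (ii). ∎

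The last lemma relates the policy's parameters to $\Psi$.

**Lemma 5.9.** Let $\mathcal W=\sum_{k,h}w_{k,h}/R_{k,h}$ and $\Delta=\sum_k\sum_{i\le I}1/\delta_{k,i}$. Then
$$w_{k,h}/R_{k,h}\lesssim1+x_k(2R_{k,h}),\qquad \mathcal W+\Delta\lesssim\Psi .$$

*Proof.* The cut after $R=R_{k,h}$ is $2R$, so $S_{k,h+1}\ge\min\{s_k(2R),\rho_k\}/2$. With $\tau_k(R)\le R\rho_k$, this gives the first claim.

Next, $1/\delta_{k,i}\lesssim1+\ell_{k,i}/s_k(r_i)$. If $\langle\sigma_k\rangle_k$ is the same at $r_{i-1}$ and $r_i$, then $\ell_{k,i}\le\sigma_k(r_{i-1})\le2s_k(r_i)$. Otherwise $r_{i-1}=r_i/2$. In that case Cauchy–Schwarz and Lemma 2.2(a) give
$$\ell_{k,i}^2\le2\lambda_{k,i}\tau_k(r_i)\le4\,(\ell_{k,i}+\sigma_k(r_i))\,\tau_k(r_i)/r_i ,$$
so $\ell_{k,i}\le\max\{\sigma_k(r_i),8\tau_k(r_i)/r_i\}$. In both cases $1/\delta_{k,i}\lesssim1+x_k(r_i)$.

Finally, $\tau_k/s_k$ is nondecreasing, so the sum of $x_k(r)$ over all powers of two is at most $2\int_0^\infty x_k(r)\,dr/r$. Since $I\lesssim L$, we get $\mathcal W+\Delta\lesssim L+\Phi\lesssim\Psi$. ∎

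*Proof of Theorem 5.1(a).* Let
$$\mathcal Z_q=\sum_{k,h}\frac{\|Z^*_{k,h}\|_q}{R_{k,h}},\qquad\mathcal Y=\sum_{k,h}\frac{\|Y_{k,h}\|}{R_{k,h}} .$$

Fix a group and write $c'=c'_{k,h}$. By (11), $c'\le c_{k,h}/2$. Lemma 5.8 then gives
$$Z^*_{k,h}\le2\bigl(\Gamma_{k,h}^{[c']}+Y_{k,h}^{[c']}+\Gamma_{k,h-1}^{[c']}+Y_{k,h-1}^{[c']}\bigr),$$
where the last two terms are absent if $h=1$.

By (11), $2\rho_k/c'\le64\kappa^4/(\eta\varepsilon^3)\le e^{3p}$, so Lemma 5.4 applies to both $Y$ terms. For the $\Gamma$ terms, $w_{k,h-1}\le w_{k,h}$. Both $c_{k,h}/c'$ and $c_{k,h-1}/c'$ are at most $32\kappa S_{k,h}^2/\varphi_{k,h}^2\le e^{2p}$. Hence for $1\le q\le p$,
$$\mathcal Z_q\le C\sum_{k,h}\frac{w_{k,h}}{R_{k,h}}\Bigl(q+\log\frac{32\kappa S_{k,h}^2}{\varphi_{k,h}^2}\Bigr)+C\mathcal Y\le Cp\mathcal W+C\mathcal Y . \tag{15}$$

The ranks of the groups of one class are distinct powers of two. Summing geometric series in Lemmas 5.7 and 5.8(ii) gives
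$$\mathcal Y\le12\zeta\kappa d\,\mathcal Z_p+Cp\,(dI/\zeta+\Delta). \tag{16}$$
All terms are finite by induction on rank, because the bound on $G_{k,h}$ involves only groups of smaller rank.

Choose $\zeta$ to be a sufficiently small absolute multiple of $1/(\kappa d)$. Since $\Delta\ge dI$, (15) and (16) give
$$\mathcal Z_p\lesssim p\,(\mathcal W+\Delta). \tag{17}$$

Every job is in a band or in a buffer. We bound bands $i\le I$ by Lemma 5.6, and the reference queue of band $I+1$ has mean length at most 1. We bound the buffers by (14) with $\zeta=1$ and Lemma 5.7. This gives
$$\bar N_{\rm MLR}\le Cp\Delta+8\kappa d\,\mathcal Z_1 . \tag{18}$$
Since $\mathcal Z_1\le\mathcal Z_p$, the theorem follows from (17), (18), and Lemma 5.9. ∎

For later use, take $\zeta=1/p$ in (16) and apply (17). This gives $\mathcal Y\lesssim\mathcal W+L^3+L\Delta$. Substituting into (15) with $q=1$, and then into (18), yields
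$$\bar N_{\rm MLR}\lesssim L^3+L\Delta+\sum_{k,h}\frac{w_{k,h}}{R_{k,h}}\log\frac{eS_{k,h}}{\varphi_{k,h}} . \tag{19}$$

## 6 Additional Implications: Heavy-Traffic Exponents

Fix $A$, $b$, and Pareto distributions $\mathbf P(X_k>x)=(1+x)^{-\alpha_k}$ with $\alpha_k>1$. Fix positive arrival rates of load exactly 1, multiply them by $\rho$, and let $\rho\to1$. In this section, asymptotic constants may depend on all of this fixed data.

Call a link *critical* if its utilization tends to 1. Let $A^{\rm c}$ consist of the critical rows of $A$.

**Theorem 6.1.** Let $\beta$ be the smallest number such that the columns $\{A_j^{\rm c}:\alpha_j\le\beta\}$ span all columns of $A^{\rm c}$.

(a) If $\beta>2$, then MLR has mean response time $O\bigl((1-\rho)^{-(\beta-2)/(\beta-1)}\bigr)$. Every schedule, blind or not, has mean response time at least of this order.

(b) If $\beta\le2$, then MLR has mean response time $O(L^3)$, and every schedule has mean response time $\Omega(L)$.

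*Proof.* Here $z_k(r)=((\alpha_k-1)r-1)^+$ and $\sigma_k(r)=\Theta(\min\{1,r^{1-\alpha_k}\})$. Critical links have slack $\Theta(\varepsilon)$, and the others have slack $\Theta(1)$.

Let $\beta_k\ge1$ be the smallest number such that the columns $A_j^{\rm c}$ with $\alpha_j\le\beta_k$ span $A_k^{\rm c}$. Then $\beta_k\le\alpha_k$ and $\beta=\max_k\beta_k$. Definition 2.3 gives
$$s_k(r)=\Theta(\max\{r^{1-\beta_k},\varepsilon\})\qquad(r\ge1).$$
Ranks below 1 contribute $O(1)$ to $\Phi$, since $\tau_k$ vanishes near 0. For $\beta_k>1$, put $r_k^*=\varepsilon^{-1/(\beta_k-1)}$. There are three cases.

- If $\beta_k=1$, class $k$ contributes $O(1)$ to $\Phi$, by (8).
- If $1<\beta_k\le2$, then $\tau_k(r)=O(r^{2-\beta_k}\log(2r))$ for $r\ge1$. Splitting the integral at $r_k^*$ shows that class $k$ contributes $O(L^2)$.
- If $\beta_k>2$, then $\tau_k$ is bounded, so $x_k(r)=O(\min\{r^{\beta_k-2},1/(\varepsilon r)\})$.

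Part (b) follows from Theorem 5.1(a) and Step 1 of Section 5.1.

For the upper bound in (a), use (19). Since $\sigma_k(r/2)=O(\sigma_k(r))$, the proof of Lemma 5.9 gives $\Delta=O(L)$. Also $\varphi_{k,h}=\Theta(\varepsilon)$ and $S_{k,h}\le s_k(R_{k,h})$.

A class with $\beta_k\le2$ contributes $O(L^3)$ to the last sum in (19). A class with $\beta_k>2$ contributes $O(L^2)$ plus a constant times
$$\sum_{R}\min\Bigl\{R^{\beta_k-2},\frac1{\varepsilon R}\Bigr\}\Bigl(1+\log^+\frac{r_k^*}R\Bigr)=O\bigl((r_k^*)^{\beta_k-2}\bigr),$$
where $R$ runs over powers of two. This proves the upper bound.

For the lower bound, take $k$ with $\beta_k=\beta$, and let $r=r_k^*$. Then $\hat\tau_k(r)=\Theta(1)$, $s_k(r)=\Theta(\varepsilon)$, and $\varepsilon r\to0$. Lemma 5.3 gives $\bar w(r)=\Omega(1/\varepsilon)$. No job has more than $\max_jz_j(r)=O(r)$ $r$-work, so $\bar N_\pi=\Omega(1/(\varepsilon r))$. ∎

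With one class and one link, $\beta$ is the tail index, and we recover the known SRPT exponent [10]. The claims of Section 1.1 follow because any two of $A_0,A_1,A_2$ span the third, but no single one does.

**Corollary 6.2.** In this setting, consider a switch with a class for every input-output pair and with every port critical. Weight each edge of the complete bipartite graph by the tail index of its class. Then $\beta$ is the largest weight in a minimum spanning tree.

*Proof.* A set of columns of this incidence matrix spans all columns exactly when the corresponding edges connect the graph. ∎

So in an $n\times n$ switch, $2n-1$ well-placed classes with tail index at most 2 make the mean response time of all $n^2$ classes polylogarithmic.

## 7 Why Removing the Logarithm Is Hard

MLR's factor of $L$ is real. In the M/M/1 it keeps $\Omega(L/\varepsilon)$ jobs in its one nonvoid band, while the blind optimum and $\Psi$ are both $\Theta(1/\varepsilon)$. One might hope that a better policy always achieves $O(\Psi)$. None does.

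**Proposition 7.1.** There are instances with $d=m=2$, $\kappa=1$, and $\rho\to1$ in which every blind policy has $\bar N_\pi=\Omega(L\Psi)$.

*Proof.* Let $0<\nu\le1/4$. Link 1 has capacity 1, and link 2 has capacity $2\nu$.

- Class 1 uses only link 1. It has exponential sizes of mean 1 and load $1-\nu$.
- Class 2 uses both links. It has exponential sizes of mean $1/\nu$ and load $\nu-\nu^2$.

Then $\varepsilon=\nu^2$. For $1\le r<1/\nu$ we have $s_1(r)=\nu-\nu^2$. For $r\ge1/\nu$ both effective slacks equal $\nu^2$. Each $\tau_k(r)$ is zero below the class's mean size and equals $1-\nu$ from there on. So $\Phi\le3/\nu$ and $\Psi=O(1/\nu)$.

Take a blind policy with finite $\bar N_\pi$. Pass to a subsequence of the times $T_n$ of Section 5.1 along which the following expected averages converge:

- $\pi_j$, the fraction of time with $j$ class 1 jobs;
- $\iota_j$, the idle capacity of link 1 accrued at those times, per unit of total time.

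Then $\sum_j\iota_j\le\nu^2$. Class 2 can never use more than $2\nu$. Level crossing therefore gives
$$(1-\nu)\pi_{j-1}\ge(1-2\nu)\pi_j-\iota_j,\qquad\pi_{-1}=0 .$$
Hence $\pi_j\le2\nu^2(1+2\nu)^j$. The fraction of time with fewer than $j$ jobs is thus at most $\nu e^{2\nu j}$. This is at most $1/2$ for $j\le\log(1/(2\nu))/(2\nu)$, so $\bar N_\pi=\Omega(L/\nu)$. ∎

In this example the scheduler must keep small jobs in reserve, because the large jobs cannot fill link 1 by themselves. MLR is within a constant factor of optimal here. A policy with a constant ratio on all instances would have to recognize which reserves are needed, and its analysis would require a lower bound finer than $\Psi$.

## 8 Conclusion

Under Poisson arrivals and linear capacity constraints with divisible service, M-SERPT ranks and the linear dependencies among routes determine the best blind mean response time. They do so up to a logarithm and a constant depending only on the constraint matrix, and MLR attains the resulting upper bound.

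Three questions remain open. Can the logarithm be removed by a policy of similar structure? Can the dependence on $d$ and $\kappa$ be removed? Does the result extend to systems that cap the service rate of each job?

## A Deferred Proofs

*Proof of Lemma 5.4.* Write $Y^*=Y^{[c]}\ge|Y|$. This process is Lipschitz. Almost everywhere, its derivative is $-c$ where $Y^*>|Y|$ and at most $K$ elsewhere. Hence
$$(Y^*)^p(Y^*)'\le-c\,(Y^*)^p+(K+c)|Y|^p .$$
Integrating over $[0,T]$ gives
$$c\int_0^T(Y^*)^p\le(K+c)\int_0^T|Y|^p+|Y(0)|^{p+1}.$$
So $\|Y^*\|\le(1+K/c)^{1/p}\|Y\|\le2e^3\|Y\|$. ∎

*Proof of Lemma 5.5.* Let $\psi=1/(2(r+\tau/c))$. By (2),
$$\log\mathbf E[e^{\pm\psi\Pi(1)}]\le2\tau\psi^2\le\psi c .$$
So both processes $\exp(\psi(\pm\Pi(u)-cu))$ are nonnegative supermartingales. Apply the maximal inequality to each. ∎

*Proof of Lemma 5.6.* The stationary distribution satisfies $\mathbf P(N\ge n+j)\le(1+\delta)^{-j}$. This gives the first claim.

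For the second, let $q_j=(1-\delta/2)^{\min\{j,n\}}$, so that $q_n\le e^{-p}$. Let $U$ be the sum over $j\ge1$ of $q_j$ times the remaining work in this band of the $j$th oldest job in the queue. Under last-come, first-served, a job keeps its position until it leaves.

When $N=j$, the process $D-U$ increases at rate $q_j(\ell+\xi)$. This includes the case $j=0$. At each arrival it drops by $q_{j+1}J$, where $J$ is the new job's requirement in the band.

Let $\psi=\delta/(2r_i)$. By Lemma 2.2(b), for $0<q\le1$,
$$\lambda_{k,i}\,\mathbf E[1-e^{-\psi qJ}]\ge\psi q\ell\,(1-\psi r_i)=\psi q\ell\,(1-\delta/2).$$
So in state $j$, the relative drift of $e^{\psi(D-U)}$ is at most

- $\psi q_j\ell\,[(1-\delta)-(1-\delta/2)^2]\le0$ if $j<n$;
- $\psi q_n\ell\cdot3\delta/2\le\psi e^{-p}\ell$ if $j\ge n$.

Therefore $\exp(\psi(D(u)-U(u)-e^{-p}\ell u))$ is a supermartingale. Define
$$F(u)=\sup_{u'\ge u}\{D(u')-D(u)-e^{-p}\ell(u'-u)\}.$$
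The process $D$ increases only while $U=0$, and $U(u)\ge0$. So replacing $D$ by $D-U$ cannot decrease this supremum. The maximal inequality then gives $\mathbf P(F(u)>y)\le e^{-\psi y}$.

Finally, since $D$ is nondecreasing,
$$D(u)+F(u)=\sup_{u'\ge0}\{D(u')-e^{-p}\ell\,|u'-u|\},$$
which is $e^{-p}\ell$-Lipschitz. ∎
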